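# Information divergences and absolute continuity of Cox processes with bounded random densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two Poisson processes, Rényi divergences and absolute continuity can be read off from the intensity measures. This article extends that theory to the comparison of a Poisson process of intensity $\mu$ with a Cox process of random intensity $\phi\mu$, on an arbitrary measurable space. The law of $\phi$ is unrestricted, except that its values lie in a bounded interval that contains $1$ and has length $w$. Rényi divergences of all positive orders are bounded from both sides by a functional of the overlap of two independent copies of $\phi$. The two bounds differ by a constant rescaling of $\mu$ and, for orders below one, also by a constant factor. Exponential moments of the overlap determine the thresholds for absolute continuity and singularity up to a rescaling by $2+3w$. The constant $2$ is optimal, and the growth in $w$ is optimal up to a logarithm.

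**Keywords:** Cox process, Poisson random measure, Rényi divergence, absolute continuity, second moment method, stochastic localisation

## 1 Introduction

A Cox process is a Poisson point pattern whose intensity is itself random. It models observations taken in an unobserved environment. It is also the marginal law of the data when an unknown intensity is given a prior distribution. In both roles one needs to know how well it can be distinguished from a Poisson pattern.

For nonrandom intensities this is settled. Let $P_\lambda$ be the Poisson law with sigma-finite intensity $\lambda$. Following work of Brown [7], Liese [16], Takahashi [21], and Liese and Lorz [17], Leskelä [15, Theorems 5.1 and 5.5] gave a treatment on general measurable spaces in which

$$R_\alpha(P_\lambda\|P_\mu)=T_\alpha(\lambda\|\mu),\qquad \alpha>0,\tag{1.1}$$

$$P_\lambda\ll P_\mu\iff \lambda\ll\mu\ \text{ and }\ H(\lambda,\mu)<\infty.\tag{1.2}$$

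Here $R_\alpha$, $T_\alpha$, and $H$ denote the Rényi divergence, the Tsallis divergence, and the Hellinger distance. An extension to Cox processes is listed as an open direction in [15, Section 8].

The difficulty is that averaging destroys information. A mixture of Poisson laws can be absolutely continuous with respect to $P_\mu$ although every component is singular. Martingale theory gives exact criteria and formulas [2, 12], but they involve the conditional mean of the intensity given the observations, which is rarely computable.

The usual substitute is the second moment method [11]. For a random intensity $\phi\mu$ with $\mu$ finite, the second moment of the likelihood ratio is

$$E\exp\int(\phi-1)(\phi'-1)\,d\mu,\tag{1.3}$$

where $\phi'$ is an independent copy of $\phi$. Rare values of $\phi$ may dominate (1.3), so they are first discarded or given less weight. This yields upper bounds on divergences and sufficient conditions for absolute continuity. The method itself provides no converse.

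### 1.1 Main contributions

This article proves the converse whenever $\phi$ takes values in an interval of finite length $w$ containing $1$. No independence, stationarity, or topological assumption is made.

Theorem 4.1 extends (1.1) in the form of two-sided bounds. For example, the Kullback–Leibler divergence lies between the optimally reweighted logarithms of (1.3) for the measures $\mu/(2+3w)$ and $\mu$. Proposition 4.2 transfers the bounds to other Poisson reference laws, in a form that reduces to (1.1) when $\phi\equiv1$.

Theorem 4.3 extends (1.2). It bounds the mass of the absolutely continuous part of a Cox law from both sides. It gives exact criteria for absolute continuity, and for singularity, to hold under every rescaling of $\mu$. At a fixed scale the necessary and sufficient conditions differ, and Proposition 4.5 shows that this gap cannot be closed.

The upper bounds on divergences are forms of the standard method. The new results are the lower bounds for orders below two, which rest on an information inequality for the overlap (Theorem 3.1).

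The closest earlier work concerns Gaussian mixtures, where the analogous question is the nondegeneracy of multiplicative chaos. For logarithmic kernels, the same factor $2$ separates the $L^2$ and $L^1$ thresholds [13]. Kahane conjectured an exact criterion in terms of an exponential moment, which was disproved in [19]. Shamov [20] showed that polynomial moments of a general kernel are necessary after a change of measure. I know of no earlier general converse with exponential moments for Cox processes.

The proof of Theorem 3.1 uses a jump version of Eldan's stochastic localisation [9]. It was suggested by a comparison of the two directions of relative entropy for Gaussian mixtures, which follows from a convexity theorem of Chen [8]. Orders below one also require reverse hypercontractivity [18].

### 1.2 Outline

Section 2 fixes the model. Section 3 defines overlap divergences and states the information inequality. Section 4 gives the main theorems, and Section 5 applies them. Proofs are in Section 6, and Section 7 discusses what remains open.

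## 2 Preliminaries

### 2.1 Cox processes

Let $(S,\mathcal S)$ be a measurable space. Let $N(S)$ be the space of point patterns on $S$, with the sigma-algebra generated by the counts $\eta\mapsto\eta(B)$; see [14]. Fix a sigma-finite measure $\mu$ on $S$. A *window* is a measurable set of finite $\mu$-measure.

Throughout, $(\Theta,\mathcal F,\sigma)$ is a probability space and $(\theta,x)\mapsto\phi_\theta(x)$ is jointly measurable, with

$$a\le\phi_\theta(x)\le b,\qquad 0\le a\le 1\le b<\infty,\qquad w=b-a>0.\tag{2.1}$$

Put

$$\kappa_0=2+\tfrac83w,\qquad \kappa=2+3w.$$

The Cox law at *exposure* $t>0$ is

$$Q_t=\int_\Theta P_{t\phi_\theta\mu}\,\sigma(d\theta).$$

It is compared with $P_{t\mu}$. Lowering $t$ amounts to thinning both patterns independently.

If $\mu$ is finite and $f\ge0$ is bounded, then $P_{f\mu}$ has the $P_\mu$-density

$$\ell_f(\eta)=\exp\Big(\int\log f\,d\eta-\int(f-1)\,d\mu\Big),$$

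where $e^{-\infty}=0$. The Poisson generating functional gives

$$\int\prod_{i=1}^n\ell_{f_i}\,dP_\mu=\exp\int\Big(\prod_{i=1}^nf_i-1-\sum_{i=1}^n(f_i-1)\Big)d\mu.\tag{2.2}$$

### 2.2 Rényi divergences

For probability measures with densities $p,q$, let $R_\alpha(P\|Q)=(\alpha-1)^{-1}\log\int p^\alpha q^{1-\alpha}$, and let $R_1=\mathrm{KL}$ be the relative entropy. For sigma-finite measures $\lambda,\mu$ with densities $f,g$,

$$T_\alpha(\lambda\|\mu)=\int\frac{\alpha f+(1-\alpha)g-f^\alpha g^{1-\alpha}}{1-\alpha},\qquad T_1(\lambda\|\mu)=\int\Big(f\log\frac fg+g-f\Big),$$

and $2H^2=T_{1/2}$.

The following facts are standard [10]. Rényi divergences are nondecreasing in the order and satisfy the data processing inequality, and $\mathrm{KL}$ is jointly convex. Finiteness of $R_\alpha$ for some $\alpha\ge1$ implies absolute continuity. Singularity is equivalent to $R_{1/2}=\infty$. For $0<\alpha<1$,

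$$R_{1/2}\le\max\{1,(1-\alpha)/\alpha\}\,R_\alpha.\tag{2.3}$$

The Donsker–Varadhan inequality, applied to $(\alpha-1)\log(dQ/dP)$, gives

$$\mathrm{KL}(M\|P)\le\frac{\alpha}{\alpha-1}\mathrm{KL}(M\|Q)+R_\alpha(Q\|P),\qquad\alpha>1.\tag{2.4}$$

A Rényi divergence of positive order is a supremum over finite partitions and is lower semicontinuous. Counts in windows generate the sigma-algebra of $N(S)$. Hence the divergence of two laws on $N(S)$ is the supremum of the divergences of their count vectors, taken over finite families of disjoint windows.

## 3 Overlap divergences of random intensities

Section 3.1 defines the quantities that replace the right sides of (1.1) and (1.2). Section 3.2 states the inequality behind the lower bounds.

### 3.1 Definition

The *overlap* in a window $B$ is the bounded kernel

$$K_B(\theta,\theta')=\int_B(\phi_\theta-1)(\phi_{\theta'}-1)\,d\mu.$$

The *energy* of an integrable weight $u\colon\Theta\to[0,\infty)$ is

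$$\mathcal E_{t,B}(u)=\iint u(\theta)u(\theta')e^{tK_B(\theta,\theta')}\,\sigma(d\theta)\sigma(d\theta').$$

Write $\|u\|_\beta=(\int u^\beta d\sigma)^{1/\beta}$ for $\beta\ne0$, and $\|u\|_0=\exp\int\log u\,d\sigma$. The *overlap divergence* of order $0<\alpha<2$ is

$$J_\alpha(t)=\sup_B\ \inf_{u:\,\|u\|_\beta>0}\ \log\frac{\mathcal E_{t,B}(u)}{\|u\|_\beta^2},\qquad\beta=\frac{2(1-\alpha)}{2-\alpha},\tag{3.1}$$

where $B$ ranges over windows. For order two, put $J_2(t)=\sup_B\log\mathcal E_{t,B}(1)$.

An event $A\in\mathcal F$ has *finite $t$-energy* if $\sup_B\mathcal E_{t,B}(1_A)<\infty$. Let

$$r(t)=\sup\{\sigma(A):A\text{ has finite }t\text{-energy}\}.\tag{3.2}$$

These quantities depend on the model only through $\sigma$ and the pairwise overlaps. If $\phi_\theta=\phi$ is nonrandom, then $J_\alpha(t)=t\,T_2(\phi\mu\|\mu)$. In that case $r(t)$ is one or zero according as $H(\phi\mu,\mu)$ is finite or infinite.

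### 3.2 An information inequality

**Theorem 3.1.** *Assume (2.1). For every window $B$ and every probability measure $\pi$ on $\Theta^2$ with both marginals equal to $\sigma$,*

$$\int K_B\,d\pi\le\kappa_0\Big(\mathrm{KL}(\pi\|\sigma\otimes\sigma)+\mathrm{KL}(Q_1\|P_\mu)\Big).$$

*Proof.* Section 6.1. ∎

Thus, if the Cox law is close to Poisson, two copies of the intensity can have a large mean overlap only by sharing a proportional amount of information. The bound does not involve the self-overlap $\int(\phi_\theta-1)^2d\mu$, which may be infinite for every $\theta$.

## 4 Information divergences of Cox processes

Section 4.1 treats Rényi divergences and Section 4.2 absolute continuity. Section 4.3 examines the constant $\kappa$.

### 4.1 Rényi divergences

**Theorem 4.1.** *Assume (2.1), and let $t>0$.*

*(i) For $1\le\alpha<2$,*

$$J_\alpha(t/\kappa)\le R_\alpha(Q_t\|P_{t\mu})\le J_\alpha(t).$$

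*(ii) For $0<\alpha<1$ there is $c>0$, depending only on $\alpha$ and $w$, such that*

$$c\,J_\alpha(t/\kappa)\le R_\alpha(Q_t\|P_{t\mu})\le J_\alpha(t).$$

*(iii) For $\alpha\ge2$ and $n=\lceil\alpha\rceil$,*

$$J_2(t)\le R_\alpha(Q_t\|P_{t\mu})\le J_2\big(\tbinom n2b^{n-2}t\big).$$

*Proof.* Section 6.3. ∎

The Poisson law used for comparison need not have intensity $\mu$.

**Proposition 4.2.** *Assume (2.1), and let $\nu$ be a sigma-finite measure on $S$.*

*(i) If $\mu$ is the mean intensity, so that $\int\phi_\theta\,\sigma(d\theta)=1$, then*

$$T_1(\mu\|\nu)+J_1(1/\kappa)\le\mathrm{KL}(Q_1\|P_\nu)\le T_1(\mu\|\nu)+J_1(1).$$

*(ii) Let $\mu,\nu$ be finite, let $\alpha\in(0,\infty)\setminus\{1\}$, and suppose $T_\alpha(\mu\|\nu)<\infty$. Put $d\mu_\alpha=(d\mu)^\alpha(d\nu)^{1-\alpha}$, $z(\theta)=\exp\int(\phi_\theta-1)\,d(\mu_\alpha-\mu)$, and $Z=\int z\,d\sigma$. Then*

$$R_\alpha(Q_1\|P_\nu)=T_\alpha(\mu\|\nu)+\frac\alpha{\alpha-1}\log Z+R_\alpha(\tilde Q\|P_{\mu_\alpha}),$$

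*where $\tilde Q=Z^{-1}\int P_{\phi_\theta\mu_\alpha}z(\theta)\,\sigma(d\theta)$. Theorem 4.1 applies to the last term.*

*Proof.* (i) Consider counts in finitely many disjoint sets of finite $(\mu+\nu)$-measure. For their laws,

$$\mathrm{KL}(Q_1\|P_\nu)=\mathrm{KL}(P_\mu\|P_\nu)+\mathrm{KL}(Q_1\|P_\mu).$$

Indeed, both sides are infinite if some set is $\nu$-null but not $\mu$-null. Otherwise $\log(dP_\mu/dP_\nu)$ is affine in the counts, so it has the same mean under $Q_1$ and $P_\mu$. All three terms increase when the family is refined or enlarged. Pass to the limit and use (1.1) and Theorem 4.1.

(ii) The Poisson density formula gives $(dP_\mu)^\alpha(dP_\nu)^{1-\alpha}=e^{(\alpha-1)T_\alpha(\mu\|\nu)}dP_{\mu_\alpha}$. It also gives $dQ_1/dP_\mu=Z\,d\tilde Q/dP_{\mu_\alpha}$ almost surely under $P_{\mu_\alpha}$. Substitute these into the definition of $R_\alpha$. ∎

For $\phi\equiv1$, only the Tsallis terms remain, and both parts reduce to (1.1).

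### 4.2 Absolute continuity

Let $m(t)$ be the mass of the absolutely continuous part of $Q_t$ with respect to $P_{t\mu}$.

**Theorem 4.3.** *Assume (2.1). For every $t>0$,*

$$r(t)\le m(t)\le r(t/\kappa).\tag{4.1}$$

*Consequently:*

*(i) $Q_t\ll P_{t\mu}$ for all $t>0$ if and only if $r(t)=1$ for all $t>0$.*

*(ii) $Q_t\ll P_{t\mu}$ for some $t>0$ if and only if $r(t)=1$ for some $t>0$.*

*(iii) $Q_t\perp P_{t\mu}$ for all $t>0$ if and only if $r(t)=0$ for all $t>0$.*

*Suppose in addition that the fluctuations vanish at infinity: for each $\varepsilon>0$ there is a window outside which $|\phi_\theta-1|\le\varepsilon$ for all $\theta$. Then (4.1) holds with any number larger than $2$ in place of $\kappa$.*

*Proof.* Section 6.4. ∎

For nonrandom $\phi$, the function $r$ is constant and (4.1) is the criterion (1.2) for bounded densities.

**Remark 4.4.** The conclusions about absolute continuity and singularity also cover some unbounded intensities. Suppose that a sigma-finite random measure $\Lambda_\theta$ is almost surely equivalent to $\phi_\theta\mu$ and at finite Hellinger distance from it. By (1.2), the two Cox laws are equivalent at every exposure. This applies to $\Lambda_\theta=f_\theta\mu$ and $\phi_\theta=f_\theta\wedge b$ whenever $\int(f_\theta-b)_+\,d\mu<\infty$ almost surely.

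### 4.3 Sharpness

**Proposition 4.5.**

*(i) If (4.1) holds with a constant $\kappa'$ in place of $\kappa$ for all models with $1\le\phi\le1+w$, then*

$$\kappa'\ge\frac{w^2}{(1+w)\log(1+w)-w}.$$

*(ii) For fluctuations vanishing at infinity, no constant below $2$ is admissible.*

*(iii) There is a model with $0\le\phi\le1$ in which $r(t)=1$ for $t<1$ and $m(t)=0$ for $t>1$.*

*Proof.* Section 6.5. ∎

The bound in (i) tends to $2$ as $w\to0$ and is asymptotic to $w/\log w$ as $w\to\infty$. In particular, no single constant works for all bounded densities. Part (iii) shows that the exposure in the left inequality of (4.1) cannot be improved in general.

## 5 Applications

This section considers planted random sets, symmetric mixtures, and composite testing.

### 5.1 Planted random sets

Let $\Gamma\subset S$ be a jointly measurable random set, and raise the intensity on it by taking $\phi=1+w1_\Gamma$. For random paths, exponential intersection tails [4] are a standard sufficient condition for such a trail to be undetectable [1, 5]. In the Poisson model they are also necessary, after conditioning, for every random set.

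**Corollary 5.1.** *The laws $Q_t$ and $P_{t\mu}$ fail to be singular for some $t>0$ if and only if there are $c>0$ and an event $A$ of positive probability such that*

$$\iint_{A\times A}e^{c\,\mu(\Gamma_\theta\cap\Gamma_{\theta'})}\,\sigma(d\theta)\sigma(d\theta')<\infty.$$

*Proof.* Here $K_B=w^2\mu(\Gamma_\theta\cap\Gamma_{\theta'}\cap B)$. Apply monotone convergence and Theorem 4.3(iii). ∎

### 5.2 Symmetric mixtures

Suppose that $\mu$ is finite and that, for every $t$, the integral $\int e^{tK_S(\theta,\theta')}\sigma(d\theta')$ does not depend on $\theta$. A uniformly random translate of a fixed profile on a torus is an example. No reweighting is then needed.

**Corollary 5.2.** *Under these assumptions and (2.1), $J_\alpha=J_2$ for $0<\alpha<2$. In particular,*

$$R_2(Q_{t/\kappa}\|P_{t\mu/\kappa})\le\mathrm{KL}(Q_t\|P_{t\mu})\le R_2(Q_t\|P_{t\mu}).$$

*Proof.* By (2.2) and data processing, $J_2(t)=\log\mathcal E_{t,S}(1)$. The kernel $e^{tK_S}$ is positive semidefinite by (2.2), and constants are eigenfunctions. Hence $\mathcal E_{t,S}(u)\ge\|u\|_1^2\,\mathcal E_{t,S}(1)$. Since $\|u\|_\beta\le\|u\|_1$, this gives $J_\alpha\ge J_2$. The choice $u=1$ gives the reverse inequality. ∎

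### 5.3 Composite hypothesis testing

Let $\mu$ and $\Theta$ be finite. Consider testing $P_{t\mu}$ against the family $\{P_{t\phi_\theta\mu}\}$. Let $e(t)$ be the infimum, over randomised tests, of the type I error plus the largest type II error. Put

$$C(t)=\min_\sigma\ \log\sum_{\theta,\theta'}\sigma(\theta)\sigma(\theta')e^{tK_S(\theta,\theta')}.$$

**Corollary 5.3.** *Under (2.1), there is $c>0$ depending only on $w$ such that*

$$\tfrac12e^{-C(t)}\le e(t)\le e^{-c\,C(t/\kappa)}.$$

*Proof.* The minimax theorem gives $e(t)=\max_\sigma\int\min(dQ_t,dP_{t\mu})$. By Le Cam's inequalities, this integral lies between $\frac12e^{-R_{1/2}}$ and $e^{-R_{1/2}/2}$. The lower bound follows from $R_{1/2}\le R_2$. For every $\sigma$ we have $J_{1/2}(t)\ge C(t)$, because $\|u\|_\beta\le\|u\|_1$. Theorem 4.1(ii) now gives the upper bound. ∎

## 6 Proofs

Replacing $\mu$ by $t\mu$ reduces Theorems 4.1 and 4.3 to exposure one. Write

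$$P=P_\mu,\qquad P^\theta=P_{\phi_\theta\mu},\qquad Q^\tau=\int P^\theta\,\tau(d\theta),\qquad Q=Q^\sigma.$$

### 6.1 Proof of Theorem 3.1

Set

$$s=\frac1{1+w},\qquad h_\theta=1+s(\phi_\theta-1),\qquad\gamma=2+\tfrac23sw.$$

Then $sb\le h_\theta\le1+sw$ and $\gamma/s=\kappa_0$.

We use the elementary inequality $y\log y-y+1\ge 3(y-1)^2/(2y+4)$. For $0<y\le1+sw$ it gives $(y-1)^2/y\le\gamma(\log y+1/y-1)$. Subtracting $\log y+1/y-1$ from both sides yields

$$y-1-\log y\le(\gamma-1)\Big(\log y+\frac1y-1\Big).\tag{6.1}$$

**Lemma 6.1.** *Let $S$, $\mu$, and $\Theta$ be finite, and put $F=\sum_\theta\sigma(\theta)\ell_{h_\theta}$. For every $f\colon S\to[0,b]$ and every probability measure $\rho\ll\sigma$,*

$$\int\log F\,dP_{f\mu}\ \ge\ s\sum_\theta\rho(\theta)\int(f-1)(\phi_\theta-1)\,d\mu-\mathrm{KL}(\rho\|\sigma)-(\gamma-1)\mathrm{KL}(Q^\rho\|P).$$

*Proof.* In this proof $t\in[0,1]$ is an auxiliary time, and sums over $\theta$ run over the support of $\rho$.

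(i) *A martingale of weights.* Given a finite pattern $N$ on $[0,1]\times S$ with distinct times, define probability vectors $p_t$ and their means $\hat h_t=\sum_\theta p_t(\theta)h_\theta$ as follows. Start from $p_0=\rho$. Between points, solve

$$\frac d{dt}p_t(\theta)=-p_t(\theta)\int f\Big(\frac{h_\theta}{\hat h_t}-1\Big)d\mu.$$

At a point $(t,x)$, put $p_t(\theta)=p_{t-}(\theta)h_\theta(x)/\hat h_{t-}(x)$. Both rules preserve positivity and total mass. The vector field is smooth on the simplex because $\hat h_t\ge sb>0$.

For a positive function $h$ on $S$, let

$$D(h)=\exp\Big(-\int_0^1\!\!\int f\Big(\frac h{\hat h_t}-1\Big)d\mu\,dt\Big)\prod_{(t,x)\in N}\frac{h(x)}{\hat h_{t-}(x)}.$$

By construction,

$$p_1(\theta)=\rho(\theta)D(h_\theta).\tag{6.2}$$

Let $\mathbb P$ be the law under which $N$ is Poisson with intensity $dt\,f\,d\mu$, and let $\mathbb E$ be its expectation. Each $p_t(\theta)-\rho(\theta)$ is the integral of a bounded predictable function against the compensated pattern. Thus $p_t$ and $\hat h_t$ are bounded $\mathbb P$-martingales. By the likelihood formula for counting processes [6, Chapter VI], $D(h)$ is the $\mathbb P$-density of the process with stochastic intensity $fh/\hat h_{t-}$ relative to $dt\,d\mu$.

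(ii) *A channel with feedback.* Give the points of an input pattern on $S$ independent uniform times, and build an output $N$ in time order. Retain an input point $(t,x)$ with probability $sf(x)/\hat h_{t-}(x)$, which is at most one. Also add new points at rate $(1-s)f/\hat h_{t-}$. Here $\hat h$ is computed from the output produced so far. This defines a Markov kernel that does not depend on the law of the input.

For input $P^\theta$, the output has stochastic intensity $fh_\theta/\hat h_{t-}$, and hence density $D(h_\theta)$. By (6.2), input $Q^\rho$ therefore produces the output law $\mathbb P$. Input $P$ produces the law with density $D(1)$. Data processing gives

$$\mathbb E\int_0^1\!\!\int f\Big(\log\hat h_t+\frac1{\hat h_t}-1\Big)d\mu\,dt=-\mathbb E\log D(1)\le\mathrm{KL}(Q^\rho\|P).\tag{6.3}$$

(iii) *A lower bound on the mixture.* Let $\eta$ be the projection of $N$ on $S$. Its law under $\mathbb P$ is $P_{f\mu}$. Jensen's inequality and (6.2) give

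$$\log F(\eta)\ge\sum_\theta p_1(\theta)\Big(\log\frac{\sigma(\theta)}{\rho(\theta)}+\log\frac{\ell_{h_\theta}(\eta)}{D(h_\theta)}\Big).$$

The factors $h_\theta(x)$ cancel in the last ratio:

$$\log\frac{\ell_{h_\theta}(\eta)}{D(h_\theta)}=\sum_{(t,x)\in N}\log\hat h_{t-}(x)+\int_0^1\!\!\int\Big[f\Big(\frac{h_\theta}{\hat h_t}-1\Big)-(h_\theta-1)\Big]d\mu\,dt.$$

Averaging with the weights $p_1$ replaces $h_\theta$ by $\hat h_1$. The martingale property gives $\mathbb Ep_1=\rho$, $\mathbb E[\hat h_1/\hat h_t]=1$, and $\mathbb E\hat h_1=\mathbb E\hat h_t=\hat h_0$. Therefore

$$\begin{aligned}\mathbb E\log F(\eta)+\mathrm{KL}(\rho\|\sigma)&\ge\mathbb E\int_0^1\!\!\int\big[f\log\hat h_t-(\hat h_t-1)\big]d\mu\,dt\\&=\int(f-1)(\hat h_0-1)\,d\mu-\mathbb E\int_0^1\!\!\int f\big(\hat h_t-1-\log\hat h_t\big)d\mu\,dt.\end{aligned}$$

By (6.1) and (6.3), the last expectation is at most $(\gamma-1)\mathrm{KL}(Q^\rho\|P)$. Finally, $\hat h_0-1=s\sum_\theta\rho(\theta)(\phi_\theta-1)$. ∎

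*Proof of Theorem 3.1.* By data processing we may take $S=B$, so that $\mu$ is finite. Put $I=\mathrm{KL}(\pi\|\sigma\otimes\sigma)$.

First let $S$ and $\Theta$ be finite. Let $\rho_\theta$ be the conditional law under $\pi$ of the second coordinate given the first. Then $\int\rho_\theta\,\sigma(d\theta)=\sigma$ and $\int\mathrm{KL}(\rho_\theta\|\sigma)\,\sigma(d\theta)=I$. Consequently,

$$\int\mathrm{KL}(Q^{\rho_\theta}\|P)\,\sigma(d\theta)=\int\mathrm{KL}(Q^{\rho_\theta}\|Q)\,\sigma(d\theta)+\mathrm{KL}(Q\|P)\le I+\mathrm{KL}(Q\|P).$$

Apply Lemma 6.1 with $f=\phi_\theta$ and $\rho=\rho_\theta$, and average over $\theta$. This gives

$$\int\log F\,dQ\ge s\int K_S\,d\pi-I-(\gamma-1)\big(I+\mathrm{KL}(Q\|P)\big).$$

Since $\int F\,dP=1$, the left side is at most $\mathrm{KL}(Q\|P)$. Rearranging proves the claim in this case.

Next let $S$ be finite and $\Theta$ arbitrary. Round the vector $\phi_\theta$ to a finite grid in $[a,b]^S$, and push $\pi$ forward accordingly. This does not increase $I$. As the mesh tends to zero, the overlaps converge uniformly. The likelihood ratios converge pointwise and are bounded by $e^{\mu(S)}b^{\eta(S)}$. Hence the relative entropies converge by dominated convergence.

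Finally let $S$ be arbitrary. The function $\phi$ is measurable for $\mathcal F\otimes\mathcal S_0$, for some countably generated $\mathcal S_0\subset\mathcal S$. Take refining finite partitions that generate $\mathcal S_0$. The counts in the cells of each partition form a Cox vector whose densities are the cell averages of $\phi_\theta$. Its relative entropy with respect to the Poisson counts is at most $\mathrm{KL}(Q\|P)$. For each $\theta$, the averages converge to $\phi_\theta$ in $L^2(\mu)$. The overlaps therefore converge boundedly, and the inequality passes to the limit. ∎

### 6.2 Construction of weights

The next two lemmas produce weights whose energy is bounded in all windows simultaneously.

**Lemma 6.2.** *If $\mathrm{KL}(Q\|P)<\infty$, there is a weight $u$ such that*

$$\sup_B\mathcal E_{1/\kappa_0,B}(u)\le1,\qquad-2\int\log u\,d\sigma=\mathrm{KL}(Q\|P).$$

*The same holds with $\kappa$ in place of $\kappa_0$.*

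*Proof.* Let $L=dQ/dP$ and $\psi(\theta)=\int\log L\,dP^\theta$. The function $\psi$ is $\sigma$-integrable, with mean $\mathrm{KL}(Q\|P)$. Put $u=e^{-\psi/2}$ and $A=\{|\psi|\le n\}$, with $n$ so large that $\sigma(A)>0$.

Fix a window $B$, and let $Z=\mathcal E_{1/\kappa_0,B}(u1_A)$. Define

$$d\pi=Z^{-1}1_{A\times A}\,u(\theta)u(\theta')e^{K_B/\kappa_0}\,d(\sigma\otimes\sigma).$$

This measure is symmetric, and its marginal $\tau$ has a bounded $\sigma$-density. With $I=\mathrm{KL}(\pi\|\tau\otimes\tau)$ we have $\mathrm{KL}(\pi\|\sigma\otimes\sigma)=I+2\mathrm{KL}(\tau\|\sigma)$. Hence

$$\log Z=\kappa_0^{-1}\int K_B\,d\pi-I-\int\psi\,d\tau-2\mathrm{KL}(\tau\|\sigma).$$

Theorem 3.1, applied with mixing law $\tau$, gives

$$\kappa_0^{-1}\int K_B\,d\pi-I\le\mathrm{KL}(Q^\tau\|P)=\mathrm{KL}(Q^\tau\|Q)+\int\psi\,d\tau\le\mathrm{KL}(\tau\|\sigma)+\int\psi\,d\tau.$$

Thus $Z\le1$, and we let $n\to\infty$. Theorem 3.1 remains true with the larger constant $\kappa$, so the same proof applies to it. ∎

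**Lemma 6.3.** *If $R=R_{1/2}(Q\|P)<\infty$, there is a weight $u$ such that*

$$\sup_B\mathcal E_{1/\kappa,B}(u)\le1,\qquad-2\log\|u\|_\beta\le(C_w+2/\beta)R\quad\text{for }0<\beta<1,$$

*where $C_w$ depends only on $w$.*

*Proof.* (i) *Changing the mixing law.* Let $M$ be the probability measure $e^{R/2}\sqrt{dQ\,dP}$. Direct computation gives $R_2(M\|P)\le R$ and $R_2(M\|Q)\le R$. Put $G=dM/dQ$ and $g(\theta)=\int G\,dP^\theta$. Define $d\tau=g\,d\sigma$ and, where $g(\theta)>0$, $dM^\theta=G\,dP^\theta/g(\theta)$. Then $M=\int M^\theta\,\tau(d\theta)$, and the chain rule gives

$$\mathrm{KL}(\tau\|\sigma)+\int\mathrm{KL}(M^\theta\|P^\theta)\,\tau(d\theta)=\mathrm{KL}(M\|Q)\le R.\tag{6.4}$$

(ii) *Adding noise.* Let $q=\sqrt{\kappa_0/\kappa}<1$. Let $\bar Q$ be the Cox law with mixing law $\tau$ and densities $1+q(\phi_\theta-1)$. We claim that

$$\mathrm{KL}(\bar Q\|P)\le C_wR,\qquad C_w=1+\frac{2q(1+w)}{1-q}.\tag{6.5}$$

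It suffices to prove this for the counts in finitely many disjoint windows. Passing to such counts does not increase the divergences in step (i).

On count vectors, let $V$ be the kernel that retains each point with probability $q$ and adds independent Poisson points of intensity $(1-q)\mu$. Then $PV=P$ and $Q^\tau V=\bar Q$. Joint convexity, Lemma A.1, and (6.4) give

$$\mathrm{KL}(\bar Q\|MV)\le\int\mathrm{KL}(P^\theta V\|M^\theta V)\,\tau(d\theta)\le\frac{qb}{1-q}R.$$

Also $R_2(MV\|P)\le R$ by data processing. Since $b\le1+w$, inequality (2.4) with $\alpha=2$ proves (6.5).

(iii) *The weight.* The densities of $\bar Q$ satisfy (2.1), and their overlap is $q^2K_B$. As $q^2/\kappa_0=1/\kappa$, Lemma 6.2 provides $v$ with

$$\sup_B\iint v(\theta)v(\theta')e^{K_B/\kappa}\,d\tau\,d\tau\le1,\qquad-2\int\log v\,d\tau\le C_wR.$$

The weight $u=gv$ satisfies the energy bound. Jensen's inequality gives

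$$\log\int u^\beta d\sigma=\log\int v^\beta g^{\beta-1}d\tau\ge\beta\int\log v\,d\tau-(1-\beta)\mathrm{KL}(\tau\|\sigma).$$

Together with (6.4), this gives the bound on $\|u\|_\beta$. ∎

### 6.3 Proof of Theorem 4.1

(i) *Upper bound for $\alpha<2$.* Restrict the patterns to a window $B$. Put $L=\int\ell_{\phi_\theta}\,d\sigma$ and $L_u=\int u(\theta)\ell_{\phi_\theta}\,d\sigma$. The ratio $G=L_u/L$ is the conditional mean of $u(\theta)$ given the Cox pattern. Since $\beta<1$, Jensen's inequality gives $\|G\|_{L^\beta(Q)}\ge\|u\|_\beta$.

For $\alpha\ne1$, the exponents $\alpha-1$ and $\beta/2$ are conjugate and smaller than one. By (2.2) and the reverse Hölder inequality,

$$\mathcal E_{1,B}(u)=\int L_u^2\,dP=\int LG^2\,dQ\ge\|L\|_{L^{\alpha-1}(Q)}\|G\|_{L^\beta(Q)}^2.$$

For $\alpha=1$, the same inequality is Jensen's. Now $\log\|L\|_{L^{\alpha-1}(Q)}$ is the Rényi divergence in the window. Take the infimum over $u$ and then the supremum over $B$.

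(ii) *Lower bound for $\alpha\le1$.* We may assume that the divergence is finite. For $\alpha=1$, use the weight of Lemma 6.2. For $\alpha<1$, use Lemma 6.3 and (2.3). These weights are integrable, as the energy bound with $B=\emptyset$ shows.

(iii) *Lower bound for $1<\alpha<2$.* Here $\beta<0$. Fix $B$, and let

$$\mathcal Ku(\theta)=\int e^{K_B(\theta,\theta')/\kappa}u(\theta')\,\sigma(d\theta').$$

The map $v\mapsto-(1-\beta)^{-1}\log\mathcal K(e^v)$ is a contraction on bounded measurable functions with the supremum norm. Its fixed point gives a weight with $u\,\mathcal Ku=u^\beta$. Rescale $u$ so that $\|u\|_\beta=1$. Then $u\,\mathcal Ku=Zu^\beta$, where $Z=\mathcal E_{1/\kappa,B}(u)$.

The probability measure $d\pi=Z^{-1}u(\theta)u(\theta')e^{K_B/\kappa}d(\sigma\otimes\sigma)$ therefore has both marginals equal to $d\tau=u^\beta d\sigma$. Moreover $\int\log u\,d\tau=\mathrm{KL}(\tau\|\sigma)/\beta$ and $2-2/\beta=\alpha/(\alpha-1)$. Expanding $\mathrm{KL}(\pi\|\sigma\otimes\sigma)$ as in Lemma 6.2 yields

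$$\log Z=\kappa^{-1}\int K_B\,d\pi-\mathrm{KL}(\pi\|\tau\otimes\tau)-\frac\alpha{\alpha-1}\mathrm{KL}(\tau\|\sigma).$$

Theorem 3.1, data processing, and (2.4) now give

$$\log Z\le\mathrm{KL}(Q^\tau\|P)-\frac\alpha{\alpha-1}\mathrm{KL}(Q^\tau\|Q)\le R_\alpha(Q\|P).$$

Taking the supremum over $B$ proves the bound.

(iv) *Orders $\alpha\ge2$.* Formula (2.2) gives $R_2(Q_t\|P_{t\mu})=J_2(t)$, and the lower bound follows by monotonicity in the order.

For the upper bound, restrict to a window and let $\phi_1,\dots,\phi_n$ be independent copies of $\phi$. Expand $\prod_i(1+(\phi_i-1))$ and group the terms by their two smallest indices:

$$\prod_i\phi_i-1-\sum_i(\phi_i-1)=\sum_{i<j}(\phi_i-1)(\phi_j-1)f_j,\qquad f_j=\prod_{k>j}\phi_k\le b^{n-2}.$$

With $d=\binom n2$, formula (2.2) and Hölder's inequality give

$$\int L^n\,dP\le\prod_{i<j}\Big(E\exp\Big[d\int(\phi_i-1)(\phi_j-1)f_j\,d\mu\Big]\Big)^{1/d}.$$

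The function $f_j$ is independent of $(\phi_i,\phi_j)$. Given $f_j$, each expectation is $e^{R_2}$ for the model with base measure $d\cdot f_j\mu$. That model is a thinning of the one with base measure $d\cdot b^{n-2}\mu$. Hence $\log\int L^n\,dP\le J_2(d\,b^{n-2})$, and the claim follows from $R_\alpha\le R_n$. ∎

### 6.4 Proof of Theorem 4.3

Suppose that $A$ has finite $1$-energy and $\sigma(A)>0$. By (2.2), $R_2(Q^{\sigma(\cdot|A)}\|P)<\infty$, so $Q^{\sigma(\cdot|A)}\ll P$. Since $Q\ge\sigma(A)Q^{\sigma(\cdot|A)}$, we obtain $r(1)\le m(1)$.

By (2.2), $\mathcal E_{t,B}(u)^{1/2}$ is the $L^2$ norm of a linear function of $u$. It is also nondecreasing in $u\ge0$. Events of finite $t$-energy are therefore closed under finite unions. Choose increasing events $A_n$ of finite $1/\kappa$-energy with $\sigma(A_n)\to r(1/\kappa)$, and let $A_*$ be their union. Every event of finite $1/\kappa$-energy contained in $A_*^c$ is then null.

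Suppose that $\sigma(A_*^c)>0$ and that $Q^{\sigma(\cdot|A_*^c)}$ is not singular to $P$. Apply Lemma 6.3 with the mixing law $\sigma(\cdot|A_*^c)$. The resulting weight $u$ is not almost surely zero. For small $\varepsilon$, the event $A_*^c\cap\{u\ge\varepsilon\}$ has positive probability and finite $1/\kappa$-energy, a contradiction. Thus the part of $Q$ coming from $A_*^c$ is singular, and $m(1)\le r(1/\kappa)$. This proves (4.1), and (i)–(iii) follow.

For the last assertion, delete a window outside which $|\phi_\theta-1|\le\varepsilon$. Restricting the observation cannot decrease $m$. It changes all overlaps by a uniformly bounded amount, so it leaves $r$ unchanged. Applying (4.1) to the restricted model gives $m(t)\le r(t/(2+6\varepsilon))$. ∎

### 6.5 Proof of Proposition 4.5

Let $S$ be a disjoint union of blocks. Block $n$ consists of $M_n=\lceil e^n\rceil$ atoms, each of mass $c_n$. Choose one atom uniformly in each block, independently. Let $\phi=v_n$ on the chosen atom of block $n$, and $\phi=1$ elsewhere. In each example below, $c_n(v_n-1)^2=\delta n$ for a constant $\delta>0$.

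*The energy threshold.* If $t\delta<1$, all energies of $\Theta$ are bounded by $\prod_n(1+e^{t\delta n}/M_n)<\infty$, so $r(t)=1$.

For any event $A$, the Cauchy–Schwarz inequality shows that two independent samples lie in $A$ and choose the same atom in block $n$ with probability at least $\sigma(A)^2/M_n$. The energy of $A$ in that block is thus at least $\sigma(A)^2e^{t\delta n}/M_n$. Hence $r(t)=0$ if $t\delta>1$.

*Absolute continuity.* Under $P_{t\mu}$, the likelihood ratio $L_n$ of block $n$ is an average of $M_n$ independent nonnegative variables with mean one. Their $p$th moment is $\exp[tc_n(v_n^p-1-p(v_n-1))]$.

For $1<p\le2$ and independent centred variables, the inequality of von Bahr and Esseen [3] states that $E|\sum X_i|^p\le2\sum E|X_i|^p$. It gives

$$E|L_n-1|^p\le4\exp\big[tc_n(v_n^p-1-p(v_n-1))-(p-1)n\big].\tag{6.6}$$

If the right side decays exponentially, then $\sum_nE|L_n-1|<\infty$. The products $L_1\cdots L_n$ then converge in $L^1$, and $m(t)=1$.

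(i) Take $c_n=n$ and $v_n=1+w$, so that $\delta=w^2$. If $t[(1+w)\log(1+w)-w]<1$, then (6.6) decays exponentially for $p$ close to one. For all such $t$ we must have $r(t/\kappa')=1$, and hence $tw^2\le\kappa'$.

(ii) Take $c_n=n^3$ and $v_n=1+1/n$, so that $\delta=1$ and the fluctuations vanish at infinity. Since $v_n^p-1-p(v_n-1)\le p(p-1)/(2n^2)$, formula (6.6) gives $m(t)=1$ for every $t<2$. On the other hand, $r(t)=0$ for $t>1$.

(iii) Take $c_n=n$ and $v_n=0$, so that $r(t)=1$ for $t<1$. Under $Q_t$, every block has an empty atom. For $t>1$ we have $\sum_nM_ne^{-tn}<\infty$, so under $P_{t\mu}$ only finitely many blocks have one. Thus $m(t)=0$. ∎

## 7 Conclusions

For Cox processes with bounded random densities, pairwise overlaps of the intensities control the Rényi divergences from a Poisson law and the thresholds for absolute continuity. The price of replacing a fixed intensity by a random one is a constant change of exposure, together with a constant factor for orders below one. For the absolute continuity threshold with fluctuations vanishing at infinity, the worst possible change is exactly a factor of two.

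Three questions remain. The best constant in (4.1) for a given $w$ is not determined. Unbounded densities are covered only in the situation of Remark 4.4, and Proposition 4.5 shows that a general theory for them needs a different functional. The comparison of two Cox laws, neither of which is Poisson, is not treated.

## Appendix A. Reverse hypercontractivity

We use the following case of [18, Corollary 1.11]. On a finite product probability space, let $U$ keep each coordinate with probability $p\in(0,1)$ and resample it otherwise, independently. Then every positive function $g$ satisfies

$$E\log Ug\ge\frac1{1-p}\log E\,g^{1-p}.\tag{A.1}$$

**Lemma A.1.** *Let $S$ and $\mu$ be finite, $0\le f\le b$ with $b\ge1$, and $0<q<1$. Let $V$ retain each point with probability $q$ and add an independent Poisson pattern of intensity $(1-q)\mu$. For every probability measure $M$ on $N(S)$,*

$$\mathrm{KL}(P_{f\mu}V\|MV)\le\frac{qb}{1-q}\,\mathrm{KL}(M\|P_{f\mu}).$$

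*Proof.* Define $p\in[q,1)$ by $p/(1-p)=qb/(1-q)$. Let $U$ retain each point with probability $p$ and add Poisson points of intensity $(1-p)f\mu$. This kernel is reversible for $P_{f\mu}$.

Inequality (A.1) holds for this $U$, with $E$ the expectation under $P_{f\mu}$. To see this, represent the count at $x$ by $n$ Bernoulli coordinates of mean $f(x)\mu(\{x\})/n$. As $n\to\infty$, the count laws and their transition probabilities converge to $P_{f\mu}$ and $U$. This proves (A.1) for $g$ bounded between positive constants. For integrable $g\ge0$, apply it to $(g\wedge k)+\varepsilon$, and let $k\to\infty$ and then $\varepsilon\to0$.

The kernel $V$ is obtained by applying $U$, retaining points with probability $q/p$, and adding Poisson points of intensity $(1-q)(1-f/b)\mu$. We may assume that $g=dM/dP_{f\mu}$ exists. Data processing, (A.1), and Jensen's inequality give

$$\mathrm{KL}(P_{f\mu}V\|MV)\le-E\log Ug\le-\frac1{1-p}\log\int g^{-p}\,dM\le\frac p{1-p}\,\mathrm{KL}(M\|P_{f\mu}).\qquad∎$$
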